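# How Many Confidence Intervals Can Adaptive Sampling Invalidate?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit algorithm fails to converge, the sandwich interval for an inverse-propensity-weighted (IPW) $M$-estimator can undercover. We ask how many of the reported intervals one algorithm can invalidate. We assume i.i.d. potential outcomes, known action probabilities of at least $\epsilon$, and asymptotically linear estimates whose correlation matrix under uniform randomization is well conditioned. The algorithm is otherwise arbitrary, the working model may be misspecified, and all results are asymptotic in the horizon.

We show that the worst-case sum of the Wasserstein distances of the $z$-statistics from normality equals an explicit integral, up to constants. The integral measures the extent to which different estimates draw their variance from different contexts and actions. It also gives the worst-case total coverage error, up to a logarithm. Consequently, if the influence functions have bounded kurtosis, at most $O(\eta^{-2}\log^2(2/\eta))$ uncorrected intervals have coverage error $\eta$ or more, however many are reported.

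For regression slopes with independent sub-Gaussian covariates and residuals of bounded kurtosis, the number that can fail by a fixed margin is $O(\log(1/\epsilon)\log\log(1/\epsilon))$. A Gaussian example attains this order. In the same example, the coordinatewise intervals read off from a matrix variance-stabilized estimator can all undercover, although its confidence ellipsoid is asymptotically exact.

## 1 Introduction

An adaptive experiment is rarely summarized by one number. Analysts report regression tables, screen covariates for effect modification, and estimate effects on many outcomes. With i.i.d. data, the sandwich formula gives a valid interval for each entry, even when the working model is wrong (White, 1982). With bandit data, inverse propensity weighting still identifies the projection parameter under a fixed evaluation policy. However, the variance of the estimator can remain random and correlated with its error, and the $z$-statistic then need not be normal (Hadad et al., 2021; see also Zhang et al., 2020).

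One response is to assume that the design stabilizes. This approach goes back to Lai and Wei (1982). Guo and Xu (2026) justify the IPW sandwich under convergence of the inverse propensities, and Shen et al. (2026) require stability only in the direction of the target. Gaussian approximations for high-dimensional martingales similarly contain an error term for the fluctuation of the quadratic variation (Cattaneo et al., 2022; Su and Sun, 2026).

The other response is to change the estimator, by dividing each score by an estimate of its conditional standard deviation (Luedtke and van der Laan, 2016; Bibaut et al., 2021). Our starting point is Leiner, Dunn and Ramdas (2025), who develop a matrix version for misspecified $M$-estimators and obtain confidence ellipsoids under non-convergent policies. Leiner et al. (2026) treat scalar functionals and simplify the variance estimation.

Neither line of work measures the total damage when the design is unstable and nothing is corrected. An algorithm can spoil one interval, but can it spoil a whole table? Results for adaptive linear regression suggest that additional coordinates make matters worse (Lattimore, 2023; Lin et al., 2023). For IPW estimators with overlap, we find that the damage is often bounded independently of the size of the table.

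### 1.1 Our Contributions

We allow any algorithm whose action probabilities are known and at least $\epsilon$. We consider $p$ asymptotically linear estimates whose correlation matrix under uniform randomization has eigenvalues bounded above. The general lower bound also requires them to be bounded below.

- **A formula for the worst case.** Theorem 1 determines the largest possible total distance from normality, up to constants that do not depend on $p$. The upper and lower bounds match in each environment. They also determine the largest total coverage error, up to a logarithm.
- **A bounded number of failures.** Under bounded kurtosis, the number of intervals with a given coverage error is bounded independently of $p$ (Corollary 1). The covariates need not be independent. When $p\to\infty$, the realized fraction of intervals that miss converges to the nominal level.
- **The sharp role of overlap.** For regression-type influence functions with suitably light-tailed covariates, the worst-case number of failures has order $\log(1/\epsilon)\log\log(1/\epsilon)$ (Theorem 2).
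- **Matrix stabilization can remove this protection.** In a Gaussian example, all coordinatewise intervals from the stabilized estimator undercover, while the uncorrected ones become exact as $p$ grows (Proposition 2).

Several earlier ideas are related. Most projections of a high-dimensional vector are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984). Our coordinates, in contrast, are fixed, known to the algorithm, and randomly normalized. Woodroofe (1989) studies coverage averaged over the unknown parameter, whereas we work in a single environment. Russo and Zou (2016) and Neel and Roth (2018) control bias by limiting the information an adaptive procedure uses, and we impose no such limit. The entropy step in Theorem 2 follows the pattern of Chang's inequality (Chang, 2002; Impagliazzo et al., 2014).

### 1.2 Paper Outline

Section 2 defines the problem and Section 3 gives the main results. Section 4 studies the dependence on overlap, and Section 5 makes the comparison with variance stabilization. Section 6 discusses limitations. Proofs are in the Appendix.

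### 1.3 Notation

We write $N$ for a standard normal variable and $\Phi$ for its distribution function. We fix $\alpha\in(0,1)$ and set $z=\Phi^{-1}(1-\alpha/2)$. The Frobenius and sub-Gaussian norms are $\|\cdot\|_F$ and $\|\cdot\|_{\psi_2}$. Dots denote derivatives in $\theta$. The symbol $C_0$ denotes a universal constant that may change between occurrences.

## 2 Problem Setup

In round $t\le T$, the experimenter sees a context $X_t$, selects $A_t\in\{1,\dots,K\}$ with $K\ge2$, and observes $Y_t=Y_t(A_t)$. Let $O_t=(X_t,A_t,Y_t)$, and let $\mathcal H_t$ be the history through round $t$.

**Assumption 1.** The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. with law $\mathcal P$, and each is independent of $\mathcal H_{t-1}$. Given this vector and $\mathcal H_{t-1}$, the action has law $\pi_t(\cdot\mid X_t)$, where $\pi_t$ is a known $\mathcal H_{t-1}$-measurable policy.

**Assumption 2 (Overlap).** For some $\epsilon\in(0,1/K)$, we have $\pi_t(a\mid x)\ge\epsilon$ for all $t,a,x$. We write $\Lambda=1/\epsilon$.

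An *algorithm* is any rule for choosing such policies. It may depend on $T$ and on $\mathcal P$.

Let $\mathbb E_e$ denote expectation when actions follow a fixed evaluation policy $\pi_e$. The projection parameter of a working model $m_\theta$ is $\theta^\star=\arg\max_\theta\mathbb E_e m_\theta$.

**Choice of estimator.** With $w_t=\pi_e(A_t\mid X_t)/\pi_t(A_t\mid X_t)$, the IPW estimator and its sandwich covariance are

$$
\hat\theta=\arg\max_\theta\sum_t w_tm_\theta(O_t),\qquad
\hat\Omega=\hat H^{-1}\Big(\frac1T\sum_t w_t^2\,\dot m_{\hat\theta}(O_t)\dot m_{\hat\theta}(O_t)^\top\Big)\hat H^{-1},
$$

where $\hat H=-T^{-1}\sum_tw_t\ddot m_{\hat\theta}(O_t)$. The analyst reports $p$ contrasts $c_j^\top\theta^\star$, which may come from one working model or from different ones. The $j$th interval covers its target when $|Z_{T,j}|\le z$, where

$$
Z_{T,j}=\frac{\sqrt T\,c_j^\top(\hat\theta-\theta^\star)}{(c_j^\top\hat\Omega c_j)^{1/2}}.
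$$

**Assumption 3 (Asymptotic linearity).** There are functions $\phi_j$ with $\mathbb E_e\phi_j=0$ and $0<\mathbb E_e\phi_j^4<\infty$ such that, for every sequence of algorithms,

$$
Z_{T,j}=\frac{\sum_t w_t\phi_j(O_t)}{\{\sum_t w_t^2\phi_j(O_t)^2\}^{1/2}}+o_p(1).
$$

When the problem changes with $T$, this is required along every sequence of indices $j=j_T$.

We scale the influence functions so that $\mathbb E_e[\pi_e(A\mid X)\phi_j^2]=1$. Let $\kappa_j$ be the kurtosis of $w_t\phi_j(O_t)$ under uniform randomization. The next result shows that Assumption 3 requires no stability.

**Proposition 1.** Under Assumptions 1 and 2, Assumption 3 holds with $\phi_j\propto c_j^\top H^{-1}\dot m_{\theta^\star}$, where $H=-\mathbb E_e\ddot m_{\theta^\star}$, in each of the following cases.

(a) The problem is fixed. The parameter space is compact and convex, and $\theta^\star$ is a unique, interior maximizer. The map $\theta\mapsto m_\theta$ is twice continuously differentiable, and $\mathbb E_e\sup_\theta(|m_\theta|+\|\dot m_\theta\|+\|\ddot m_\theta\|)^4<\infty$. Finally, $H$ is invertible and $\mathbb E_e\phi_j^2>0$.

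(b) The model is least squares with $d_T$ features $\chi(x,a)$ and population residual $r$, and $d_T^3/T\to0$. In coordinates where $\mathbb E_e\chi\chi^\top=I$ and $\|c_j\|_2=1$, the quantities $\mathbb E_er^8$, $\sup_{\|u\|_2=1}\mathbb E_e(u^\top\chi)^8$ and $1/\mathbb E_e[\pi_e(A\mid X)r^2(c_j^\top\chi)^2]$ are uniformly bounded. In this case the $\kappa_j$ are uniformly bounded as well.

**Measuring failure.** For fixed $p$, call $Z$ a *limit* if $(Z_{T,1},\dots,Z_{T,p})$ converges in distribution to $Z$ along a subsequence, for some sequence of algorithms. These vectors are always tight (Lemma 2). Define

$$
\delta_j=\sup_{\psi\ 1\text{-Lipschitz}}\{\mathbb E\psi(Z_j)-\mathbb E\psi(N)\},\qquad
\mathrm{err}_j=\max\{\mathbb P(|Z_j|\ge z)-\alpha,\ \alpha-\mathbb P(|Z_j|>z)\}.
$$

Thus $\delta_j$ is the Wasserstein distance from normality. By the portmanteau theorem, $\mathrm{err}_j$ bounds the asymptotic absolute coverage error along the subsequence.

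## 3 Main Results

If the same estimate were reported $p$ times, all $p$ intervals could fail together. We therefore restrict $R=\mathbb E_e[\pi_e(A\mid X)\phi\phi^\top]$, the asymptotic correlation matrix of the estimates under uniform randomization.

**Assumption 4.** $R\preceq\lambda I$.

This condition concerns the environment and the targets. It does not involve the algorithm.

Let $\mu$ be the product of the context law and counting measure on the actions, and define

$$
\gamma_j(x,a)=\pi_e(a\mid x)^2\,\mathbb E[\phi_j(x,a,Y(a))^2\mid X=x].
$$

Each $\gamma_j$ is a probability density with respect to $\mu$, and it records where the variance of the $j$th estimate comes from. Indeed, the covariance $V(\pi)$ of $w_t\phi(O_t)$ under a policy $\pi$ satisfies

$$
V_{jj}(\pi)=\int\frac{\gamma_j}{\pi}\,d\mu,\qquad R\preceq V(\pi)\preceq\Lambda R. \tag{1}
$$

For nonzero weights $b\in[0,\infty)^p$, define

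$$
\mathcal L(b)=\int\Big(\sum_{j=1}^p b_j^2\gamma_j^2\Big)^{1/2}d\mu .
$$

This equals $\|b\|_2$ when the densities coincide, and $\|b\|_1$ when they have disjoint supports. Since $\kappa_j\ge K\int\gamma_j^2\,d\mu$, the Jensen and Cauchy–Schwarz inequalities give

$$
\|b\|_2\le\mathcal L(b)\le\min\{\|b\|_1,\ \sqrt\kappa\,\|b\|_2\}\qquad\text{whenever }\max_j\kappa_j\le\kappa. \tag{2}
$$

**Theorem 1.** Fix $\mathcal P$ and $p$ targets, and suppose Assumptions 1–4 hold. Let $b\in[0,\infty)^p$ be nonzero.

(a) Every limit satisfies
$$
\sum_j b_j\delta_j\le C_0\sqrt\lambda\,\epsilon^{-5/2}\,\mathcal L(b).
$$

(b) For a constant $C=C(\epsilon,\lambda,\alpha)$, every limit satisfies
$$
\sum_j b_j\,\mathrm{err}_j\le C\,\mathcal L(b)\log\frac{2\|b\|_1}{\mathcal L(b)}.
$$

(c) Suppose also that $R\succeq\lambda^{-1}I$. There is $c=c(K,\epsilon,\lambda,\alpha)>0$ such that each of the following is achieved by an algorithm that looks at the data only once:
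$$
\sum_j b_j\delta_j\ge c\,\mathcal L(b),\qquad
\sum_j b_j\{\mathbb P(|Z_j|>z)-\alpha\}\ge c\,\mathcal L(b).
$$

Put $\ell=\mathcal L(1,\dots,1)/p$. Under the conditions of (c), the worst-case average coverage error lies between $c\ell$ and $C\ell\log(2/\ell)$. Along a family of problems with the same constants, it therefore vanishes *if and only if* $\ell\to0$.

Taking $b_j=\delta_j$ in (a) and using (2) gives an analogue of Bessel's inequality:

$$
\sum_{j=1}^p\delta_j^2\le C_0\,\lambda\kappa\,\epsilon^{-5}.
$$

The right side does not involve $p$. The reason is that the algorithm controls all $p$ variances through the single function $1/\pi$ in (1). Under bounded kurtosis, this function cannot adjust many of the variances separately.

The difficulty in the proof is that the algorithm may act in every round. Lemma 3 addresses this by rewriting each limiting statistic as a weighted sum of independent normal variables. The weights depend on the algorithm only through its average variances over a fixed geometric grid.

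Because the bounds do not depend on $p$, they extend to tables that grow with the horizon.

**Corollary 1.** Let $\mathcal P$, the targets and their number $p_T$ depend on $T$. Suppose Assumptions 1–4 hold with fixed $\epsilon,\lambda$, and that $\kappa_j\le\kappa$ for all $j,T$. The following hold for every sequence of algorithms.

(a) For $\eta\in(0,1)$ and a constant $C=C(\epsilon,\lambda,\alpha)$,
$$
\limsup_{T\to\infty}\ \#\big\{j:|\mathbb P(|Z_{T,j}|>z)-\alpha|\ge\eta\big\}\le C\kappa\,\eta^{-2}\log^2(2/\eta).
$$

(b) If $p_T\to\infty$, then $\sup_y|p_T^{-1}\#\{j:Z_{T,j}\le y\}-\Phi(y)|\to0$ in probability. In particular, the fraction of intervals that miss tends to $\alpha$.

(c) Suppose $p_T\to\infty$, and apply the Benjamini–Hochberg procedure at level $q$ to the two-sided sandwich $p$-values. For each $\eta>0$, the probability that it makes at least $\eta p_T$ rejections and has false discovery proportion above $q+\eta$ tends to zero.

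### An illustration: which tables are protected

**Example 1 (Subgroups and contrasts).** Take $p$ equally likely subgroups with equal outcome variances, and estimate the mean of one arm in each. The $\gamma_j$ have disjoint supports and $R=I$. Hence $\ell=1$, and an algorithm can cause a constant average undercoverage.

Now report $p$ orthogonal $\pm1$ contrasts of the same means, with $p$ a power of two. The $\gamma_j$ coincide and again $R=I$. Only boundedly many of these intervals can fail by a given margin.

**Example 2 (Gaussian regression at the null).** Let $K=2$ and $X\sim N(0,I_p)$, with standard normal outcomes independent of $X$. Let $\pi_e$ always select arm 1, and take $m_\theta=-(y-\theta^\top x)^2/2$. The targets are the coordinates of $\theta^\star=0$. Then $\phi=XY$, $R=I$ and $\kappa_j=18$.

By symmetry, the algorithm of Theorem 1(c) with equal weights makes every interval undercover by at least $c/\sqrt p$. The power $\eta^{-2}$ in Corollary 1(a) is therefore optimal.

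## 4 Dependence on the Overlap Constant

The constant in Theorem 1 is polynomial in $1/\epsilon$. It can be much smaller for regression coefficients with light-tailed covariates.

**Assumption 5.** After its coordinates are rescaled, $\phi=r(x,a,y)\,\Sigma^{1/2}W(x)$, where the factors satisfy the following conditions.

1. $\Sigma$ is an invertible correlation matrix with $\Sigma\preceq\lambda_0I$.
2. The function $r$ is scalar, and $\varrho(x)=\sum_a\pi_e(a\mid x)^2\,\mathbb E[r(x,a,Y(a))^2\mid X=x]$ has $\mathbb E\varrho=1$ and $\mathbb E\varrho^2\le\kappa_0$.
3. $\mathbb EWW^\top=I$. For some $\beta\ge1$ and every symmetric $\Gamma$ with $\|\Gamma\|_{\rm op}\le1/(2\beta)$,
$$
\log\mathbb E\exp(W^\top\Gamma W-\operatorname{tr}\Gamma)\le\beta\|\Gamma\|_F^2.
$$

The factorization holds for the least-squares slopes of one arm, and for differences of slopes between two arms, when $\pi_e$ does not depend on the context. The linear model need not be correct. The third condition holds with $\beta=2$ for Gaussian covariates. By the Hanson–Wright inequality, it also holds for invertible affine images of independent sub-Gaussian variables (Rudelson and Vershynin, 2013).

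**Theorem 2.**

(a) Fix $\mathcal P$ and $p$ targets. Under Assumptions 1–3 and 5, every limit satisfies
$$
\sum_{j=1}^p\delta_j^2\le C_0\,\lambda_0\beta\,\log\frac{\kappa_0}{\epsilon}\,\log\log\frac{16}{\epsilon}.
$$
The number of indices with $\mathrm{err}_j\ge\eta$ is at most $16\eta^{-4}$ times this bound.

(b) Fix $c>0$, and consider Example 2 with $p=\lfloor c\log(1/\epsilon)\log\log(1/\epsilon)\rfloor$. There are algorithms under which all $p$ intervals have the same asymptotic coverage. As $\epsilon\to0$, this coverage tends to $\mathbb P(|N+c^{-1/2}|\le z)<1-\alpha$.

The construction in (b) explains the two factors. By undersampling the tails of one linear combination of the covariates, an algorithm inflates the relative variance in that direction by $\log(1/\epsilon)$. By choosing when to stop doing so, it gains an iterated logarithm.

## 5 Comparison with Variance Stabilization

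Consider the estimator of Leiner, Dunn and Ramdas (2025) in Example 2. We give it the true conditional covariances $V_t=V(\pi_t)$ and omit the augmentation term. It is the root $\check\theta$ of

$$
\sum_tV_t^{-1/2}w_tX_t(Y_t-\theta^\top X_t)=0.
$$

With $\hat B=T^{-1}\sum_tV_t^{-1/2}w_tX_tX_t^\top$, the pivot $\sqrt T\hat B(\check\theta-\theta^\star)$ is asymptotically $N(0,I)$. It is natural to read standard errors from the diagonal of $(\hat B^\top\hat B)^{-1}/T$. Let $\check Z_{T,j}$ be the resulting $z$-statistics.

For a unit vector $u$ and a measurable $h:\mathbb R\to[\epsilon,1-\epsilon]$, the policy $\pi(1\mid x)=h(u^\top x)$ has

$$
V(\pi)=q_0(I-uu^\top)+q_1uu^\top,\qquad q_0=\mathbb E\frac1{h(N)},\quad q_1=\mathbb E\frac{N^2}{h(N)}. \tag{3}
$$

**Proposition 2.** In Example 2, randomize uniformly for the first $\lfloor sT\rfloor$ rounds, where $s\in(0,1)$. Then use $\pi(1\mid x)=h(u^\top x)$, where $u$ is the direction of the interim least-squares estimate. Put $\beta_i=s/\sqrt2+(1-s)/\sqrt{q_i}$ for $i=0,1$. As $T\to\infty$ and then $p\to\infty$, for every $j$,

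$$
Z_{T,j}\Rightarrow N(0,1),\qquad \check Z_{T,j}\Rightarrow N\big(0,\ 1-s+s\beta_0^2/\beta_1^2\big).
$$

The second variance exceeds one when $h$ is $\Phi$ clipped to $[\epsilon,1-\epsilon]$. It can be made arbitrarily large by the choice of $\epsilon$, $h$ and $s$.

This does not contradict the central limit theorem for the stabilized estimator, which concerns the whole ellipsoid. The matrix $\hat B$ differs from a multiple of the identity in only one direction. That direction is the interim estimation error itself, so inverting $\hat B$ magnifies the error in every coordinate.

## 6 Conclusion

Under overlap, bounded kurtosis and a bounded correlation spectrum, an unstable algorithm can asymptotically invalidate only boundedly many IPW sandwich intervals by a given margin. Without the kurtosis bound, $\mathcal L$ determines how much damage is possible in a well-conditioned problem. The results have the following limitations.

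**Individual and simultaneous guarantees.** The bounds do not say which intervals fail. A prespecified primary effect may be among them, and scalar variance stabilization remains appropriate for it. We prove nothing about familywise error or omnibus tests.

**Constants and finite samples.** The constants have not been optimized, and we give no finite-sample error bounds. We do not know whether the logarithm in Theorem 1(b) is necessary.

**Vanishing exploration.** We hold $\epsilon$ fixed as $T\to\infty$. The slow growth in Theorem 2 suggests studying exploration rates that decay with the horizon.

## Appendix A: Preliminaries

**Fact 1 (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6).** Let $\Xi$ be a process and $\Gamma$ a centered Gaussian process, both with continuous paths on a compact metric space. If $\|\Xi_u-\Xi_v\|_{\psi_2}\le L\|\Gamma_u-\Gamma_v\|_{L_2}$ for all $u,v$, then
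$$
\mathbb E\sup_{u,v}|\Xi_u-\Xi_v|\le C_0L\,\mathbb E\sup_u\Gamma_u.
$$

**Fact 2 (Kallenberg and Sztencel, 1991).** Let $J$ be a continuous vector martingale with $J(0)=0$ and $\operatorname{tr}\langle J\rangle_s\le\sigma^2s$. Then $\mathbb P(\sup_{s\le u}\|J(s)\|_2\ge x)\le C_0\exp\{-x^2/(C_0\sigma^2u)\}$. A union bound over $u=2,4,8,\dots$ gives
$$
\mathbb E\sup_{1\le s\le\Lambda}\frac{\|J(s)\|_2^2}{s}\le C_0\sigma^2\log\log(16\Lambda).
$$

**Fact 3 (Darling and Erdős, 1956).** For a standard Brownian motion $B$, as $L\to\infty$,
$$
\sup_{1\le s\le L}B(s)/\sqrt s=(1+o_p(1))\sqrt{2\log\log L}.
$$

For constant covariance, the next lemma is the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015). The proof uses Neveu's (1976) argument for hypercontractivity.

**Lemma 1.** Let $M$ be a continuous $\mathbb R^p$-valued local martingale on $[0,s_\infty)$ with $M(0)=0$ and $d\langle M\rangle=V(s)\,ds$. Suppose that $V(s)\preceq\rho\operatorname{diag}V(s)$ for a constant $\rho\ge1$, and that every $\langle M_j\rangle_s\to\infty$ as $s\uparrow s_\infty$. Write $M_j(s)=B_j(\langle M_j\rangle_s)$, where $B_j$ is the Dambis–Dubins–Schwarz Brownian motion. Then, for nonnegative functionals $F_j$,
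$$
\mathbb E\prod_jF_j(B_j)\le\prod_j\{\mathbb EF_j(B_j)^\rho\}^{1/\rho}.
$$
Consequently, if each $\xi_j$ is a centered functional of $B_j$, then
$$
\Big\|\sum_j\xi_j\Big\|_{\psi_2}^2\le C_0\,\rho\sum_j\|\xi_j\|_{\psi_2}^2. \tag{4}
$$

*Proof.* By truncation and Fatou's lemma, we may assume that each $F_j$ is bounded above and away from zero. Itô's representation theorem in the filtration of $B_j$ gives
$$
F_j^\rho=(\mathbb EF_j^\rho)\exp\Big(\int h_j\,dB_j-\tfrac12\int h_j^2\Big).
$$
In the original time scale, the stochastic integral is the terminal value of $I_j=\int h_j(\langle M_j\rangle_s)\,dM_j(s)$. Put $I=\sum_jI_j$. The hypothesis on $V$ gives $\langle I\rangle\le\rho\sum_j\langle I_j\rangle$. Therefore
$$
\prod_j\frac{F_j}{(\mathbb EF_j^\rho)^{1/\rho}}
=\exp\Big(\frac I\rho-\frac1{2\rho}\sum_j\langle I_j\rangle\Big)
\le\exp\Big(\frac I\rho-\frac{\langle I\rangle}{2\rho^2}\Big).
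$$
The right side has mean at most one. Taking $F_j=e^{t\xi_j}$ gives (4). ∎

## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 1

The upper bounds rest on two lemmas. The first passes to a continuous martingale. The second replaces that martingale by a Gaussian variable with the same realized variance.

Call a continuous $\mathbb R^p$-valued martingale $M$ on $[0,1]$ *admissible* if $M(0)=0$ and $d\langle M\rangle=V(s)\,ds$, where $V(s)\preceq\lambda\Lambda I$ and the diagonal of $V(s)$ lies in a set $\mathcal D$. Here $\mathcal D\subset[1,\Lambda]^p$ must be deterministic, compact and convex, and must satisfy
$$
\mathbb E\sup_{v\in\mathcal D}\sum_jb_jg_jv_j\le\Lambda\,\mathcal L(b) \tag{5}
$$
for all weights $b$, with $g_j$ independent standard normal variables. We write $Q_j(s)=\langle M_j\rangle_s$.

**Lemma 2.** For fixed $p$, the vector of $z$-statistics is tight. Every limit has the law of $(M_j(1)/\sqrt{Q_j(1)})_{j\le p}$ for an admissible $M$. If the problem changes with $T$ and $\kappa_j\le\kappa$, the same holds with $\mathcal L(b)$ replaced by $\sqrt\kappa\|b\|_2$.

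*Proof.* Let $M^T$ and $Q^T$ linearly interpolate, at the times $n/T$, the sums
$$
T^{-1/2}\sum_{t\le n}w_t\phi(O_t)\qquad\text{and}\qquad T^{-1}\sum_{t\le n}V(\pi_t).
$$
The variables $w_t\phi_j(O_t)$ are martingale differences with conditional fourth moments at most $\Lambda^3\kappa_j$. Burkholder's inequality gives $\mathbb E\|M^T(s)-M^T(s')\|_2^4=O(|s-s'|^2)$ uniformly in $T$. The paths $Q^T$ are uniformly Lipschitz. Hence $(M^T,Q^T)$ is tight.

For any subsequential limit $(M,Q)$, uniform integrability shows that $M$ and $MM^\top-Q$ are martingales in the filtration generated by $(M,Q)$. The difference quotients of $Q$ lie in the closed convex hull $\mathcal V$ of the matrices $V(\pi)$, and so does its derivative.

Let $\mathcal D$ be the set of diagonals of $\mathcal V$. By (1),
$$
\sup_{v\in\mathcal D}\sum_jb_jg_jv_j\le\Lambda\int\Big|\sum_jb_jg_j\gamma_j\Big|\,d\mu,
$$
which gives (5). The other conditions for admissibility also follow from (1). Moreover, $T^{-1}\sum_tw_t^2\phi_j(O_t)^2-Q^T_{jj}(1)\to0$ in $L_2$. Assumption 3 now identifies the limit of the $z$-statistics.

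If the problem changes with $T$, first pass to a subsequence on which the sets $\mathcal V$ converge in Hausdorff distance. The left side of (5) is continuous under this convergence, and (2) gives the stated bound. ∎

**Lemma 3.** Let $M$ be admissible, and let $v^\star$ be a random element of $\mathcal D$ that may depend on $M$ in any way. Suppose that $F_j:\mathbb R\times[1,\Lambda]^2\to\mathbb R$ satisfies
$$
|F_j(m,q,v)-F_j(m',q',v')|\le b_j\big\{|m-m'|+(1+|m|)(|q-q'|+|v-v'|)\big\}.
$$
Put $\bar F_j(q,v)=\mathbb EF_j(\sqrt qN,q,v)$. Then
$$
\mathbb E\Big|\sum_j\big\{F_j(M_j(1),Q_j(1),v_j^\star)-\bar F_j(Q_j(1),v_j^\star)\big\}\Big|\le C_0\sqrt\lambda\,\Lambda^{5/2}\mathcal L(b).
$$

*Proof.*

**A representation by batches.** We commit to each portion of variance before it is used. This is the variance-spending device of Fisher (1998) and Hadad et al. (2021), used here only in the analysis.

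For $k\ge0$, let $r_k=(1-1/(2\Lambda))^k$ and $t_k=1-r_k$. For $k\ge1$, let $\Delta_k=t_k-t_{k-1}$, and let $u_k^\star\in\mathcal D$ be the average of the diagonal of $V$ over $[t_{k-1},t_k]$. Define $\sigma_{j,-1}=0$ and the stopping times
$$
\sigma_{jk}=\inf\{s\ge t_k:Q_j(s)-Q_j(t_k)=r_k/2\},\qquad k\ge0.
$$
Since $1\le V_{jj}\le\Lambda$, we have $t_{k+1}\le\sigma_{jk}<1$. The variance accumulated on $(\sigma_{j,k-1},\sigma_{jk}]$ is
$$
\ell_{j0}=\tfrac12,\qquad \ell_{jk}=\Delta_k(u^\star_{kj}-\tfrac12)>0\quad(k\ge1).
$$
This quantity is known at time $t_k$, and $t_k\le\sigma_{j,k-1}$. The integrand in
$$
\tilde M_j(s)=\int_0^s\sum_{k\ge0}\ell_{jk}^{-1/2}\,\mathbf 1_{(\sigma_{j,k-1},\sigma_{jk}]}\,dM_j,\qquad s<1,
$$
is therefore predictable, and $\langle\tilde M_j\rangle_{\sigma_{jk}}=k+1$.

The inequality $V\preceq\lambda\Lambda\operatorname{diag}V$ is preserved when coordinates are rescaled. Hence Lemma 1 applies to $\tilde M$ with $\rho=\lambda\Lambda$. Let $B_j$ be its Brownian motions and put $G_{jk}=B_j(k+1)-B_j(k)$. For each $j$, the $G_{jk}$ are independent standard normal variables, and
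$$
M_j(1)=\sum_{k\ge0}\sqrt{\ell_{jk}}\,G_{jk},\qquad Q_j(1)=\sum_{k\ge0}\ell_{jk}. \tag{6}
$$

**A bound uniform over variance profiles.** For a deterministic sequence $u=(u_0,u_1,\dots)$ in $\mathcal D$, set
$$
m_j(u)=\frac{G_{j0}}{\sqrt2}+\sum_{k\ge1}\sqrt{\Delta_k(u_{kj}-\tfrac12)}\,G_{jk},\qquad q_j(u)=\sum_{k\ge1}\Delta_ku_{kj}.
$$
Then $m_j(u)\sim N(0,q_j(u))$. Consequently,
$$
\xi_j(u)=F_j(m_j(u),q_j(u),u_{0j})-\bar F_j(q_j(u),u_{0j})
$$
is a centered functional of $B_j$. Put $\Xi_u=\sum_j\xi_j(u)$. By (6), the sum in the lemma is the value of $\Xi$ at $(v^\star,u_1^\star,u_2^\star,\dots)$. It suffices to bound $\mathbb E\sup_u|\Xi_u|$.

Set $\Delta_0=1$ and $d_j^2=\sum_{k\ge0}\Delta_k(u_{kj}-u'_{kj})^2$. The Gaussian variable $m_j(u)-m_j(u')$ has variance at most $d_j^2$. Both $|q_j(u)-q_j(u')|$ and $|u_{0j}-u_{0j}'|$ are at most $d_j$. Therefore
$$
\|\xi_j(u)-\xi_j(u')\|_{\psi_2}\le C_0\sqrt\Lambda\,b_jd_j,\qquad\|\xi_j(u)\|_{\psi_2}\le C_0\sqrt\Lambda\,b_j.
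$$
By (4), it follows that
$$
\|\Xi_u-\Xi_{u'}\|_{\psi_2}\le C_0\sqrt\lambda\,\Lambda\Big(\sum_jb_j^2d_j^2\Big)^{1/2},\qquad \mathbb E|\Xi_u|\le C_0\sqrt\lambda\,\Lambda\|b\|_2.
$$

The square root above is the canonical distance of the Gaussian process $\Gamma_u=\sum_{k\ge0}\sqrt{\Delta_k}\sum_jb_jg_{jk}u_{kj}$, where the $g_{jk}$ are independent standard normal variables. Both processes are continuous in the product topology, because $\sum_k\sqrt{\Delta_k}\le1+2\sqrt{2\Lambda}$. Applying (5) for each $k$ gives $\mathbb E\sup_u\Gamma_u\le C_0\Lambda^{3/2}\mathcal L(b)$. Fact 1 and $\|b\|_2\le\mathcal L(b)$ complete the proof. ∎

**Proof of (a).** For 1-Lipschitz functions $\psi_j$, apply Lemma 3 with $F_j(m,q,v)=b_j\psi_j(m/\sqrt q)$. This yields
$$
\mathbb E\Big|\sum_jb_j\{\psi_j(Z_j)-\mathbb E\psi_j(N)\}\Big|\le C_0\sqrt\lambda\,\Lambda^{5/2}\mathcal L(b). \tag{7}
$$
Now optimize over each $\psi_j$.

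**Proof of (b).** We replace the martingale by Gaussian noise one dyadic interval at a time. Let $s_n=1-2^{-n}$, take $N$ independent of everything else, and define
$$
Z_j^{(n)}=\frac{M_j(s_n)+\sqrt{Q_j(1)-Q_j(s_n)}\,N}{\sqrt{Q_j(1)}}.
$$
Then $Z_j^{(0)}=N$ and $\mathbb E(Z_j-Z_j^{(n)})^2\le2\Lambda2^{-n}$.

Fix $y$ with $|y|\le z+1$, put $h=2^{-n-1}$, and condition on the past at time $s_n$. The martingale $M'(s)=h^{-1/2}\{M(s_n+hs)-M(s_n)\}$ is conditionally admissible. Let $v^\star$ be the average diagonal of $V$ over $[s_{n+1},1]$, and set
$$
F_j(m,q,v)=\Phi\Big(\frac{y_j(q+v)-m}{\sqrt v}\Big),\qquad
y_j(x)=\frac{y\sqrt{Q_j(s_n)+hx}-M_j(s_n)}{\sqrt h}.
$$
For $x\ge2$ we have $Q_j(s_n)+hx\ge1$, so $|y_j'(x)|\le|y|/2$. Since $\Phi'(x)$ and $x\Phi'(x)$ are bounded, $F_j$ has Lipschitz constant at most $C_0(1+z)$, uniformly in $n$.

Evaluated at $(M_j'(1),\langle M_j'\rangle_1,v_j^\star)$, the function $F_j$ equals $\mathbb P(Z_j^{(n+1)}\le y\mid M,Q)$. Its Gaussian average is $\bar F_j(q,v)=\Phi(y_j(q+v)/\sqrt{q+v})$, which at the same point equals $\mathbb P(Z_j^{(n)}\le y\mid M,Q)$. Apply Lemma 3 to the functions $\pm b_jF_j$, with deterministic signs chosen to match the differences below. Taking expectations gives
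$$
\sum_jb_j\,\big|\mathbb P(Z_j^{(n+1)}\le y)-\mathbb P(Z_j^{(n)}\le y)\big|\le C\mathcal L(b).
$$
Summing over the steps shows that $\sum_jb_j|\mathbb P(Z_j^{(n)}\le y)-\Phi(y)|\le Cn\mathcal L(b)$.

With $\zeta=2^{-n/3}$, Chebyshev's inequality gives $\mathbb P(|Z_j-Z_j^{(n)}|\ge\zeta)\le2\Lambda\zeta$. Using the four thresholds $y=\pm z\pm\zeta$, we obtain
$$
\sum_jb_j\,\mathrm{err}_j\le C\{n\,\mathcal L(b)+2^{-n/3}\|b\|_1\}\qquad\text{for every }n\ge0. \tag{8}
$$
Take $n=\lceil3\log_2(\|b\|_1/\mathcal L(b))\rceil$.

**Proof of (c).** Let $\psi(y)$ be either $(1-|y|)_+$ or $-\mathbf 1\{|y|\le z\}$. In each case it suffices to construct an algorithm with
$$
\sum_jb_j\{\mathbb E\psi(Z_j)-\mathbb E\psi(N)\}\ge c\,\mathcal L(b).
$$

*Available designs.* Consider the uniform probability vector, together with the $K$ probability vectors that equal $\epsilon$ at all but one action. Their coordinatewise reciprocals are affinely independent. Indeed, the last $K$ span a hyperplane on which the coordinate sum exceeds $K^2$, while the first has coordinate sum $K^2$.

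The resulting simplex has barycenter $K'\mathbf 1$ for some $K'>0$. For some $\tau_0=\tau_0(K,\epsilon)\in(0,1/2]$, it contains $K'(\mathbf 1+\tau f)$ whenever $0\le\tau\le\tau_0$ and $\|f\|_\infty\le1$.

Now let $f(x,a)$ be measurable with $|f|\le1$. At context $x$, schedule the $K+1$ probability vectors in the proportions given by the barycentric coordinates of $K'(\mathbf 1+\tau f(x,\cdot))$. Over a block of order $T$ rounds, the average of $1/\pi_t$ is then $K'(1+\tau f)+O(1/T)$, uniformly in $(x,a)$.

*The algorithm.* Use $f=0$ in the first half of the experiment. The standardized interim score $U^T=(K'T/2)^{-1/2}\sum_{t\le T/2}w_t\phi(O_t)$ converges to $U\sim N(0,R)$. Define
$$
g(x,v)=\mathbb E\,\psi\Big(\frac{x+\sqrt{1+v}\,N}{\sqrt{2+v}}\Big),\qquad g_1(x)=\partial_vg(x,0),\qquad S_U=\sum_jb_jg_1(U_j)\gamma_j.
$$
In the second half, use $f=\tanh(nS_{U^T})$, where $n$ is fixed below. This choice is continuous in $U^T$. The central limit theorem, applied conditionally on the first half, gives
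$$
\mathbb E\psi(Z_j)=\mathbb E\,g(U_j,\tau s_j^\star),\qquad s_j^\star=\int\tanh(nS_U)\gamma_j\,d\mu.
$$

Since $\psi$ is bounded with compact support, differentiating the Gaussian density shows that $\partial_vg$ and $\partial_v^2g$ are bounded on $\mathbb R\times[-\frac12,\frac12]$. For every fixed $v$ we have $\mathbb Eg(N,v)=\mathbb E\psi(N)$, so $\mathbb Eg_1(N)=0$. Therefore
$$
\sum_jb_j\{\mathbb E\psi(Z_j)-\mathbb E\psi(N)\}=\tau\int\mathbb E[S_U\tanh(nS_U)]\,d\mu+\mathbb E\,\Xi_{s^\star}, \tag{9}
$$
where $\Xi_s=\sum_jb_j\{g(U_j,\tau s_j)-g(U_j,0)-\tau s_jg_1(U_j)\}$.

*The remainder.* Let $\mathcal S$ be the closure of $\{(\int f\gamma_j\,d\mu)_j:|f|\le1\}\subset[-1,1]^p$. For fixed $s$, each summand of $\Xi_s$ is centered. It is also $C\tau^2b_j$-Lipschitz in $s_j$. Apply (4) to a Brownian motion with covariance $R$, and then apply Fact 1. Since $\Xi_0=0$,
$$
\mathbb E\sup_{s\in\mathcal S}|\Xi_s|\le C\sqrt\lambda\,\tau^2\,\mathbb E\sup_{s\in\mathcal S}\sum_jb_jN_js_j\le C\sqrt\lambda\,\tau^2\mathcal L(b),
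$$
where the $N_j$ are independent standard normal variables.

*The linear term.* By Mehler's formula, the $k$th Hermite coefficient of $g(\cdot,v)$ is $(2+v)^{-k/2}$ times that of $\psi$. Since $\psi$ is not constant, $g_1\ne0$.

Let $a_k$ be the coefficients of $g_1$ in the orthonormal Hermite basis. The vector $(g_1(U_j))_j$ has covariance $\sum_{k\ge1}a_k^2R^{\circ k}$, where $R^{\circ k}$ is the entrywise power. The Schur product theorem gives $R^{\circ k}\succeq\lambda^{-1}I$. Writing $L^2=\sum_jb_j^2\gamma_j^2$, we have at each $(x,a)$
$$
\mathbb ES_U^2\ge\lambda^{-1}\mathbb E[g_1(N)^2]\,L^2,\qquad\mathbb ES_U^4\le C\lambda^2L^4,
$$
where the second bound comes from (4). Hölder's inequality now gives $\mathbb E|S_U|\ge2c_1L$, with $c_1>0$ depending only on $\lambda$ and $\psi$.

By monotone convergence, the integral in (9) is at least $c_1\mathcal L(b)$ for large $n$. Thus (9) is at least $(c_1\tau-C\sqrt\lambda\tau^2)\mathcal L(b)$. A small $\tau$, depending only on $(K,\epsilon,\lambda,\alpha)$, completes the proof. ∎

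### B.2 Proof of Corollary 1

Every subfamily of targets inherits the assumptions. By Lemma 2, the bounds (7) and (8) hold for limits of subfamilies of fixed size, with $\mathcal L(b)$ replaced by $\sqrt\kappa\|b\|_2$.

For (a), suppose that $m$ targets have coverage error at least $\eta$ for infinitely many $T$. Select these targets and pass to a limit. Then $\mathrm{err}_j\ge\eta$ for each of them, and (8) gives
$$
m\eta\le C(n\sqrt{\kappa m}+2^{-n/3}m).
$$
Choose $n$ of order $\log(2/\eta)$ so that $C2^{-n/3}\le\eta/2$, and solve for $m$.

For (b), let $\psi$ be bounded and 1-Lipschitz. An average over all targets is the mean of the averages over all subsets of size $m$. Applying (7) to the worst such subset at each $T$ gives
$$
\limsup_T\mathbb E\Big|p_T^{-1}\sum_j\psi(Z_{T,j})-\mathbb E\psi(N)\Big|\le C\sqrt{\kappa/m}.
$$
Let $m\to\infty$. Since $\Phi$ is continuous, uniform convergence of the empirical distribution function follows.

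For (c), if there are $D$ rejections, every rejected $p$-value is at most $qD/p_T$. For a true null hypothesis, the $p$-value is $2\Phi(-|Z_{T,j}|)$. By (b), the number of false rejections is at most $qD+o_p(p_T)$. ∎

### B.3 Proof of Theorem 2

**An entropy bound.** Under a policy $\pi$, the covariance of $w_trW$ is $\mathbb E[\omega WW^\top]$, where $\omega$ is a function of the context with $\varrho\le\omega\le\Lambda\varrho$. For any such $\omega$, put
$$
q=\mathbb E\omega\in[1,\Lambda],\qquad S=\mathbb E[\omega WW^\top]/q.
$$
By Jensen's inequality, the density $\omega/q$ has relative entropy at most $\log\mathbb E(\omega/q)^2\le\log(\Lambda^2\kappa_0)$.

Take $\Gamma=(2\beta)^{-1}(S^{1/2}-I)(S^{1/2}+I)^{-1}$, which has operator norm at most $1/(2\beta)$. The Donsker–Varadhan inequality and Assumption 5 give
$$
\frac{\|S^{1/2}-I\|_F^2}{2\beta}=\operatorname{tr}\{\Gamma(S-I)\}\le\log(\Lambda^2\kappa_0)+\beta\|\Gamma\|_F^2\le\log(\Lambda^2\kappa_0)+\frac{\|S^{1/2}-I\|_F^2}{4\beta}.
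$$
Hence
$$
\|S^{1/2}-I\|_F^2\le D:=4\beta\log(\Lambda^2\kappa_0). \tag{10}
$$
The pairs $(qS,q)$ form a convex set, and (10) holds on its closure.

**Proof of (a).** Repeat the proof of Lemma 2, also keeping track of the partial sums of $q$. The limiting martingale has covariance rate $q(s)\Sigma^{1/2}S(s)\Sigma^{1/2}$, where $S(s)$ satisfies (10).

Change time by $\int q$, so that the experiment ends at a random time $\tau\in[1,\Lambda]$. Continue after $\tau$ with $S=I$. On a possibly enlarged space, there is a standard Brownian motion $B^0$ such that
$$
M=B+J,\qquad B=\Sigma^{1/2}B^0,\qquad J=\Sigma^{1/2}\int(S^{1/2}-I)\,dB^0.
$$
By (10), $\operatorname{tr}\langle J\rangle_s\le\lambda_0Ds$. With $Q_j=\langle M_j\rangle_\tau$, we have
$$
Z_j=\frac{B_j(\tau)}{\sqrt\tau}+\frac{J_j(\tau)}{\sqrt\tau}+Z_j\Big(1-\sqrt{Q_j/\tau}\Big).
$$
Fix 1-Lipschitz functions $\psi_j$ and weights with $\|b\|_2=1$, and put $L=\log\log(16\Lambda)$. We treat the three terms in turn.

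First, let $\Xi_s=\sum_jb_j\{\psi_j(B_j(s)/\sqrt s)-\mathbb E\psi_j(N)\}$. By (4), Fact 1 applies with $\Gamma_s=B_1(s)/\sqrt s$ and constant $C_0\sqrt{\lambda_0}$. Together with Fact 2 and the bound (4) on $\Xi_1$, this gives $\mathbb E\sup_{1\le s\le\Lambda}|\Xi_s|\le C_0\sqrt{\lambda_0L}$.

Second, Fact 2 gives $\mathbb E\sum_jb_j|J_j(\tau)|/\sqrt\tau\le C_0\sqrt{\lambda_0DL}$.

Third, each $Q_j$ lies in a deterministic interval whose endpoints have ratio $\Lambda$. A time change and Fact 2 give $\mathbb EZ_j^2\le C_0L$. The triangle inequality for quadratic variations gives $|\sqrt{Q_j}-\sqrt\tau|^2\le\langle J_j\rangle_\tau$, so that $\sum_j(1-\sqrt{Q_j/\tau})^2\le\lambda_0D$. Two applications of Cauchy–Schwarz yield
$$
\sum_jb_j\,\mathbb E\big|Z_j(1-\sqrt{Q_j/\tau})\big|\le C_0\sqrt{\lambda_0DL}.
$$

Combining these bounds gives $\sum_jb_j\delta_j\le C_0\sqrt{\lambda_0DL}$. Optimizing over $b$ proves the first claim. Approximating the indicator of an interval by ramps of width $\sqrt{\delta_j}$ gives $\mathrm{err}_j\le2\sqrt{\delta_j}$, which proves the second.

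**Proof of (b).** Let $u=p^{-1/2}(1,\dots,1)$, and choose $x_0$ with $\mathbb P(|N|>x_0)=\Lambda^{-1/2}$. Put $h(x)=\epsilon$ when $|x|>x_0$, and $h(x)=1/2$ otherwise. As $\Lambda\to\infty$, the constants in (3) satisfy
$$
q_0\sim\sqrt\Lambda,\qquad q_1/q_0\sim\log\Lambda.
$$
Let $k=\sqrt{\log\log\Lambda}$. The algorithm uses $\pi(1\mid x)=h(u^\top x)$ until the first round $t\ge\Lambda^{-1/4}T$ at which $u^\top\sum_{i\le t}w_iX_iY_i\ge k\sqrt{q_1t}$. It randomizes uniformly afterwards.

Let $T\to\infty$. By Donsker's theorem and the almost sure continuity of the crossing time, the rescaled switching time converges jointly with the score. Call its limit $\sigma$, with $\sigma=1$ if there is no crossing. By Fact 3, with probability tending to one as $\Lambda\to\infty$, we have $\Lambda^{-1/4}<\sigma<1$ and $u^\top M(\sigma)=k\sqrt{q_1\sigma}$.

Before the switch, the component of $M$ orthogonal to $u$ is independent of $u^\top M$. On the event just described, therefore,
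$$
Z_j=\frac{k\sqrt{q_1\sigma/p}+\{q_0\sigma(1-1/p)+2(1-\sigma)\}^{1/2}N_j}{\{q_1\sigma/p+q_0\sigma(1-1/p)+2(1-\sigma)\}^{1/2}},
$$
where $N_j$ is standard normal and independent of $\sigma$. Here $q_0\sigma\to\infty$, $q_1/(q_0p)\to0$ and $k^2q_1/(q_0p)\to1/c$. Hence $Z_j\Rightarrow N+c^{-1/2}$. The coordinates have the same law by symmetry. ∎

### B.4 Proof of Proposition 1

For any square-integrable $f$, orthogonality of martingale differences gives
$$
\mathbb E\Big(T^{-1}\sum_tw_tf(O_t)-\mathbb E_ef\Big)^2\le\Lambda\,\mathbb E_ef^2/T. \tag{11}
$$
The fourth-moment condition and (1) give $T^{-1}\sum_tw_t^2\phi_j(O_t)^2\ge1-o_p(1)$. It therefore suffices to prove the linear expansion of the estimator, and to show that the estimated influence function converges in empirical $L_2$ norm with weights $w_t^2$.

In case (a), compactness, continuity and the envelope give finite $L_2$ bracketing numbers for $m_\theta$ and $\ddot m_\theta$. Applying (11) to the brackets gives uniform laws of large numbers. Hence $\hat\theta\to\theta^\star$ and $\hat H\to H$ in probability. Taylor's theorem then yields
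$$
\sqrt T(\hat\theta-\theta^\star)=H^{-1}T^{-1/2}\sum_tw_t\dot m_{\theta^\star}(O_t)+o_p(1).
$$
The envelope also gives $T^{-1}\sum_tw_t^2\|\dot m_{\hat\theta}-\dot m_{\theta^\star}\|^2=O_p(\|\hat\theta-\theta^\star\|^2)$.

In case (b), (11) gives $\|\hat H-I\|_F=O_p(d_T/\sqrt T)$. It also shows that $S=T^{-1/2}\sum_tw_t\chi_tr_t$ has norm $O_p(\sqrt{d_T})$. Thus
$$
\sqrt T(\hat\theta-\theta^\star)=\hat H^{-1}S=S+O_p(d_T^{3/2}/\sqrt T).
$$
The error in the estimated influence function at round $t$ is at most
$$
\|\hat H^{-1}-I\|_{\rm op}\|\chi_t\|_2|r_t|+\|\hat H^{-1}\|_{\rm op}\|\hat\theta-\theta^\star\|_2\|\chi_t\|_2^2.
$$
Its weighted empirical $L_2$ norm is also $O_p(d_T^{3/2}/\sqrt T)$. The bound on $\kappa_j$ follows from Cauchy–Schwarz and the moment conditions. ∎

### B.5 Proof of Proposition 2

Fix $p$ and let $T\to\infty$. The standardized scores from the two stages converge to independent vectors $G,G'\sim N(0,I_p)$, and $u$ converges jointly to $G/\|G\|_2$. By (3) and the law of large numbers, $\hat B$ converges jointly to
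$$
B=\beta_0(I-uu^\top)+\beta_1uu^\top.
$$
Thus $\sqrt T\check\theta\Rightarrow B^{-1}(\sqrt s\,G+\sqrt{1-s}\,G')$. Since $B^{-1}G=G/\beta_1$, the limit of $\check Z_{T,j}$ is
$$
\frac{\sqrt s\,G_j/\beta_1+\sqrt{1-s}\,\{G_j'/\beta_0+(\beta_1^{-1}-\beta_0^{-1})\,u_j\,u^\top G'\}}{\{\beta_0^{-2}(1-u_j^2)+\beta_1^{-2}u_j^2\}^{1/2}}.
$$
With $V$ as in (3), the limit of $Z_{T,j}$ is
$$
\frac{\sqrt{2s}\,G_j+\sqrt{1-s}\,(V^{1/2}G')_j}{\{2s+(1-s)V_{jj}\}^{1/2}}.
$$
As $p\to\infty$, we have $u_j\to0$ in probability, while $u^\top G'$ is standard normal. This gives both stated limits.

For the clipped probit, $h(-x)=1-h(x)$. Therefore
$$
q_1-q_0=\tfrac12\operatorname{Cov}\Big(N^2,\frac1{h(N)\{1-h(N)\}}\Big)>0,
$$
because both variables are nonconstant increasing functions of $|N|$. Hence $\beta_0>\beta_1$.

For the last claim, choose $x_0$ with $\mathbb P(|N|>x_0)=\epsilon$. Let $h(x)=\epsilon$ when $|x|>x_0$, and $h(x)=1/2$ otherwise. Then $q_0\le3$, while $q_1\ge x_0^2\to\infty$ as $\epsilon\to0$. With $s=q_1^{-1/2}$, we have $\beta_0\ge1/\sqrt3$ and $\beta_1\le2s$. The limiting variance is therefore at least $1/(12s)$, which tends to infinity. ∎
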